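# False Discovery from Trace Amounts: A Cube-Root Law for Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Smith, Steinke, Ullman and Vadhan (FOCS 2015) showed that a fingerprinting attack on privacy need not know the population: one reference sample will do. Fingerprinting also underlies the lower bounds for adaptive data analysis, which say that answering $k$ adaptively chosen queries on $d$-bit records takes about $\min\{\sqrt k,\sqrt d\}$ samples. The analyst in those lower bounds is handed the entire population.

We determine what happens when it is handed less. Against an analyst with $m\ge1$ reference samples, the sample complexity is $\min\{(md)^{1/3},\sqrt k,\sqrt d\}$, up to polylogarithmic factors. Against an analyst with $\ell$ bits of arbitrary side information, it is $\min\{\ell^{1/3},\sqrt k,\sqrt d\}$, up to a factor $d^{o(1)}\,\mathrm{polylog}\,k$.

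In particular, one (computationally unbounded) mechanism with $\ell^{1/3}d^{o(1)}\,\mathrm{polylog}\,k$ samples is accurate on every population against every analyst whose program is $\ell$ bits long.

## 1 Introduction

How much must an analyst already know about a population in order to make a sample from it useless?

For attacks on privacy, the corresponding question has a striking answer. The fingerprinting attack of Bun, Ullman and Vadhan [BUV14] identifies a member of an $n$-person dataset from about $n^2$ noisy marginals, but it is told the population's attribute frequencies. Dwork *et al.* [DSS+15] replaced this knowledge with a single reference sample, at essentially no cost in dimension. A curator therefore gains almost nothing from the attacker's ignorance.

The other main use of fingerprinting is in *adaptive data analysis* [DFH+15a, HU14]. A mechanism holding $n$ samples must estimate the population means of $k$ queries, each chosen in light of the earlier answers. Differential privacy solves this problem with about $\min\{\sqrt k,\sqrt d\}$ samples [DFH+15a, BNS+16]. Interactive fingerprinting codes give a matching lower bound [HU14, SU15].

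The analyst in that lower bound knows the record of every member of the population. Elder [Eld16] objected that such an analyst has nothing to learn, and suggested measuring the effect of limited side information. We give nearly tight bounds for every polynomial amount of it.

- We construct a mechanism whose sample size is essentially the cube root of the number of bits the analyst knows. Nothing is assumed about the population, or about which bits these are.
- We show that reference samples are as harmful as any side information of the same length. A single one lets the analyst defeat every mechanism with $O(n^2)$ queries, once the dimension is of order $n^3$.

### 1.1 Model and Assumptions

**The Population.** A population is an arbitrary distribution $P$ on $\{0,1\}^d$. A query is a predicate $q:\{0,1\}^d\to\{0,1\}$. We write $q(P)$ for its mean under $P$, and $q(B)$ for its average over a list of records $B$.

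**The Analyst.** An analyst is a randomized strategy that asks $k$ queries. Formally, it assigns a distribution of the next query to every sequence of earlier queries and answers.

An *analyst with $\ell$ bits of side information* is a family $(\mathcal A_z)_{z\in\{0,1\}^\ell}$ of analysts. The string $z$ may be chosen with full knowledge of $P$, before the mechanism's sample is drawn. An *analyst with $m$ reference samples* is the special case where $\ell=md$ and $z\sim P^m$.

**Accuracy of the Mechanism.** The mechanism receives $n$ independent samples from $P$ and answers the queries one at a time. It may depend on the family, but it is told neither $P$ nor $z$. It is *$(\alpha,\beta)$-accurate* if, for every $P$ and $z$, with probability at least $1-\beta$ it answers every query $q$ of $\mathcal A_z$ to within $\alpha$ of $q(P)$. Neither party is computationally bounded.

### 1.2 Our Results

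**Theorem 1 (Main – Informal).** *Fix constants $\alpha\le 1/10$ and $\beta\le 1/100$. The worst-case sample complexity against analysts with $m\geq 1$ reference samples is*
$$\min\{(md)^{1/3},\ \sqrt k,\ \sqrt d\},$$
*up to a factor $\mathrm{polylog}(dk)$. Against analysts with $\ell\ge1$ bits of side information it is*
$$\min\{\ell^{1/3},\ \sqrt k,\ \sqrt d\},$$
*up to a factor $\mathrm{polylog}(dk)$ if $\ell\ge d$, and up to a factor $d^{o(1)}\,\mathrm{polylog}\,k$ in general.*

The upper bounds $\sqrt k$ and $\sqrt d$ are those of [DFH+15a, BNS+16], and they settle the range $\ell>d^2$. The rest follows from the next two theorems. Put $\varphi(x)=\exp\sqrt{\ln x\,\ln\ln x}$, so that $\varphi(d)=d^{o(1)}$.

**Theorem 2 (Mechanism).** *Let $d\ge16$, $1\le\ell\le d^2$ and $\alpha,\beta\in(0,1/2)$. For every analyst with $\ell$ bits of side information, each of the following sample sizes suffices for an $(\alpha,\beta)$-accurate mechanism:*

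1. $n=(\ell+d)^{1/3}\cdot\mathrm{poly}(\log(dk/\beta),1/\alpha)$;
2. $n=\ell^{1/3}\cdot\varphi(d)^{O(1)}\cdot\mathrm{poly}(\log(k/\beta),1/\alpha)$.

**Theorem 3 (Attack).** *There is a constant $c>0$ with the following property. Let $m\ge1$ and $1\le n\le c\min\{(md)^{1/3},\sqrt k,\sqrt d\}$. There are a distribution over populations and an analyst with $m$ reference samples against which every mechanism with $n$ samples errs by more than $1/10$ with probability greater than $1/100$. The analyst depends on its reference samples only through $O(n^3)$ bits.*

Taking $m=d$ and using the last sentence gives the lower bound for general $\ell$.

**A Universal Mechanism.** Fix a programming language. Fewer than $2^{\ell+1}$ analysts have programs of at most $\ell$ bits, even if programs may use unlimited time and private coins. Theorem 2 gives one mechanism for all of them. It needs neither a prior on the population nor the identity of the analyst. Thus, in dimension $\mathrm{poly}(n)$, an analyst that defeats this mechanism with $\mathrm{poly}(n)$ queries must have a program of length $n^{3-o(1)}$.

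**Dimensionality Needed.** With one reference sample, tracing becomes possible at $d\approx n^2$ [DSS+15]. By Theorem 1, forcing a wrong answer becomes possible only at $d\approx n^3$. With $m\le n$ reference samples the threshold is $d\approx n^3/m$. So about $n$ reference samples are as dangerous as full knowledge of the population, and polynomially fewer are not.

**Limitations.** Our mechanism is obtained from the minimax theorem and is not efficient. Under standard cryptographic assumptions, no efficient mechanism has these guarantees [NST23]. We do not determine the dependence on $\alpha$, and a factor $d^{o(1)}$ remains between our bounds when $\ell<d$.

### 1.3 Description of the Mechanism

The mechanism splits its sample between a *guesser* and a *checker*. The guesser proposes answers from the grid $\Gamma=\{0,\alpha/8,2\alpha/8,\dots\}\cap[0,1]$ and makes no attempt to protect its sample. The checker tests each proposal with the sparse vector technique.

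> **Parameters:** a cap $T$ and a noise scale $\lambda$. The checker holds a sample $B$.
>
> Draw $\rho\sim\mathrm{Lap}(\lambda)$. On each query $q$:
>
> 1. The guesser proposes $g\in\Gamma$, using its own sample and the history.
> 2. Draw $\nu,\nu'\sim\mathrm{Lap}(\lambda)$. If $q(B)-g+\nu>\alpha/2+\rho$, set $\sigma=+1$. Otherwise, if $g-q(B)+\nu'>\alpha/2+\rho$, set $\sigma=-1$. Otherwise set $\sigma=0$.
> 3. If $\sigma=0$, answer $g$.
> 4. If $\sigma\ne0$, record an *alarm*. Abort if it is the $T$-th alarm. Otherwise redraw $\rho$ and return to Step 1.

*Figure 1: One run of the mechanism. The history is the sequence of queries and outcomes $\sigma$ so far.*

The checker needs about $\sqrt T$ samples, so the task is to bound the number of alarms. Suppose the guesser uses Bayes' rule and has seen about $R$ samples. Then $T$ alarms must reveal $\Omega(T)$ information about a fresh record. We split this information into three parts.

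- The side information contributes about $\ell/R$.
- A fresh block of polylogarithmically many samples contributes about $d/R$.
- The remainder is a small fraction of $T$, because the checker's noise hides the difference between its own large sample and that short block.

Hence $T\approx(\ell+d)/R$, and balancing $R$ against $\sqrt T$ gives the cube root. Section 3 replaces the term $d$ by a subpolynomial factor.

### 1.4 Comparison with Previous Work

- **Upper bounds.** The bounds of [DFH+15a, BNS+16] do not improve when the analyst's knowledge is limited. Smaller bounds are known under restrictions on the interaction, such as short transcripts [DFH+15b], or on the population, such as density with respect to a known measure [Huh26]. We restrict neither.
- **Lower bounds.** The analyst of Steinke and Ullman [SU15] holds $O(n)$ one-time pads of length $O(n^2)$. So the lower bound $\ell^{1/3}$ for unrestricted side information is implicit in their work, and Theorem 2 shows that their attack cannot be made substantially shorter. Theorem 3 follows their attack. Its new ingredient is a population in which any member's record supplies the pads.
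- **Uninformed analysts.** Elder [Eld16] introduced a Bayesian model in which the analyst knows only a prior, and proved lower bounds for a class of mechanisms. Nissim, Stemmer and Tsfadia [NST23] proved a computational lower bound in a related model.
- **Reference samples.** Haghifam, Smith and Ullman [HSU25] study how many reference samples membership inference needs against noisy Gaussian mean estimation. Our question concerns the validity of the answers.

**Sources of the Techniques.** The checker is the sparse vector technique [DNR+09], and pairing it with a guesser is standard [HR10, DFH+15b, RRS+20]. Lemma 10 is the pinning argument of [Mon08, RT12]. The potential in Section 3 is an information bottleneck objective [TPB99]. The proof of Lemma 13 draws on conditionally independent copies [ZY98], entropy bounds for key distribution [BDH+92], and the container method [KW82]. Pairwise keys, used in Section 4, are the most basic form of key predistribution.

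## 2 Answering Queries Despite Reference Samples

In this section we prove part 1 of Theorem 2. Information is measured in nats. A sample is *fresh* if, given $P$, it is drawn from $P$ independently of everything else under discussion.

Call a triple $(\Lambda,\gamma,T)$ *admissible* if
$$\gamma\le\alpha/8\qquad\text{and}\qquad \eta:=4(k+T)e^{-\Lambda}\le\beta^2\gamma/8 .$$
For such a triple and a large absolute constant $c_0$, set
$$\lambda=\frac{\alpha}{16\Lambda},\qquad w=\left\lceil\frac{\ln 2k}{\gamma^2}\right\rceil,\qquad |B|=\left\lceil c_0\Lambda\left(\frac{\sqrt T}{\lambda\gamma}+\frac1{\gamma^2}\right)\right\rceil. \tag{1}$$

A *trial* is one execution of Steps 1 and 2. A run has at most $k+T$ trials. Let $U$ be its complete history, which takes finitely many values.

### 2.1 Soundness Analysis

Fix an analyst and a rule mapping histories to guesses. For a nonempty list of records $B$ of any length, let $\Pi_B$ be the distribution of $U$ when the checker uses $B$.

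**Lemma 4.** *Let $u$ be a complete history, and suppose $|q(B)-q(B')|\le\Delta$ for every query $q$ in $u$. Then $\Pi_B(u)\le e^{3T\Delta/\lambda}\,\Pi_{B'}(u)$.*

*Proof.* The history determines all guesses and answers. Cut it after each alarm, obtaining at most $T$ segments. Then $\Pi_B(u)$ is a product of the analyst's probabilities, which do not depend on $B$, and one factor for each segment.

The factor of a segment is the probability that a list of comparisons $f_i+\nu_i>\rho$ all fail, except that the last succeeds if the segment ends in an alarm. Replacing $B$ by $B'$ changes each $f_i$ by at most $\Delta$. Add $\Delta$ to $\rho$ and, if there is an alarm, add $2\Delta$ to the last $\nu_i$. This maps the event for $B$ into the event for $B'$, and changes the density by a factor of at most $e^{3\Delta/\lambda}$. □

We use two standard results on differential privacy.

**Fact 5.** *Let $\varepsilon\in(0,1/3)$ and $\delta\in(0,\varepsilon/4)$.*

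*(a) [DRV10; DR14, Corollary 3.21] An adaptive composition of $T$ algorithms, each $\varepsilon/\sqrt{8T\ln(1/\delta)}$-differentially private, is $(\varepsilon,\delta)$-differentially private.*

*(b) [BNS+16, Theorem 7.2] Let $B$ consist of at least $\varepsilon^{-2}\log(4\varepsilon/\delta)$ independent samples from $P$. If an $(\varepsilon,\delta)$-differentially private algorithm outputs a query $q$ on input $B$, then $\Pr[|q(B)-q(P)|\ge18\varepsilon]\le\delta/\varepsilon$.*

Call a run *good* if every Laplace variable has magnitude at most $\alpha/16$, and $|q(B)-q(P)|\le\gamma$ for every query asked.

**Proposition 6 (Soundness).** *For every population, analyst and guesser, the run is good with probability at least $1-\eta$. In a good run, every answer is within $\alpha$ of the truth, and every alarm satisfies $\sigma\cdot(q(P)-g)>\alpha/4$.*

*Proof.* Condition on the guesser's sample and coins. By the proof of Lemma 4, each segment is $3/(\lambda|B|)$-differentially private in $B$, given the earlier segments.

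Put $\varepsilon=\gamma/18$ and $\delta=\varepsilon e^{-\Lambda}/k$. Admissibility gives $\ln(1/\delta)=O(\Lambda)$. So, by (1) and Fact 5(a), the history is $(\varepsilon,\delta)$-differentially private. By Fact 5(b) and a union bound, all queries satisfy $|q(B)-q(P)|\le\gamma$ except with probability $e^{-\Lambda}$. There are at most $3(k+T)$ Laplace variables, and each is too large with probability $e^{-\Lambda}$. This proves the first claim.

In a good run, $|\nu-\rho|$ and $|\nu'-\rho|$ are at most $\alpha/8$. An accepted guess thus has error at most $\alpha/2+\alpha/8+\gamma<\alpha$. An alarm has $\sigma\cdot(q(P)-g)>\alpha/2-\alpha/8-\gamma\ge\alpha/4$. □

### 2.2 Correlation Analysis

For now, let the pair $(P,z)$ be random, with a known and finitely supported distribution. A *summary* $Z$ is a finite-valued randomized function of the guesser's sample.

Let $H_j$ consist of $Z$ and the history just before the guess in trial $j$, including the current query $q_j$. The *Bayes guesser* proposes
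$$\mu_j=\mathbb E[q_j(P)\mid H_j],$$
rounded down to $\Gamma$. This is well defined by induction, because the law of $(P,H_j)$ depends only on the rule for earlier guesses. On histories of probability zero it guesses $0$.

Let $y$ be a fresh sample, and let $Y$ be a fresh block of $w$ samples. We first show that alarms reveal information about $y$.

**Lemma 7.** *If $I(y;U\mid Z)\le\alpha^2T/512$, then the run with the Bayes guesser aborts with probability at most $1/2$.*

*Proof.* Pad the run to $k+T$ trials with dummy trials having $\sigma_j=0$. Consider the score
$$\Sigma=\sum_j\sigma_j\,(q_j(P)-\mu_j).$$
It is always at least $-T$. In a good run each alarm contributes at least $\alpha/4-\alpha/8$. Writing $\pi$ for the probability of aborting, we get
$$\mathbb E[\Sigma]\ge T(\alpha\pi/8-2\eta).$$

Let $D_j$ be the relative entropy of the law of $y$ given $(H_j,\sigma_j)$ from its law given $H_j$. Since $y$ is fresh, Pinsker's inequality gives
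$$\big|\mathbb E[q_j(P)\mid H_j,\sigma_j]-\mu_j\big|=\big|\mathbb E[q_j(y)\mid H_j,\sigma_j]-\mathbb E[q_j(y)\mid H_j]\big|\le\sqrt{D_j/2}.$$
By the chain rule, $\sum_j\mathbb E[D_j]=\sum_jI(y;\sigma_j\mid H_j)\le I(y;U\mid Z)$. Also $\sum_j\sigma_j^2\le T$. Cauchy–Schwarz now yields
$$\mathbb E[\Sigma]\le\sqrt{T\cdot I(y;U\mid Z)/2}\le\alpha T/32.$$
Since $\eta\le\alpha/64$, the two bounds give $\pi\le1/2$. □

The next lemma is the key step. The checker holds polynomially many samples, but the history says little about $P$ beyond what the short block $Y$ says.

**Lemma 8.** $I(P;U\mid Y,Z,z)\le 9T\gamma/\lambda$.

*Proof.* The pair $(Z,z)$ fixes the guessing rule and the analyst, and hence the distributions $\Pi_B$ and $\Pi_Y$. Given $(P,B,Y,Z,z)$, the history has law $\Pi_B$. Therefore
$$H(U\mid P,Y,Z,z)\ge H(U\mid P,B,Y,Z,z)=\mathbb E\ln\frac1{\Pi_B(U)}.$$
Cross-entropy is at least entropy, so $H(U\mid Y,Z,z)\le\mathbb E\ln(1/\Pi_Y(U))$. Subtracting and applying Lemma 4,
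$$I(P;U\mid Y,Z,z)\le\mathbb E\ln\frac{\Pi_B(U)}{\Pi_Y(U)}\le\frac{3T}{\lambda}\,\mathbb E\max_{q\in U}|q(B)-q(Y)|.$$

By Proposition 6, $\mathbb E\max_{q\in U}|q(B)-q(P)|\le\gamma+\eta\le2\gamma$. Given $P$, the block $Y$ is independent of the at most $k$ queries in $U$. Hoeffding's lemma thus gives $\mathbb E\max_{q\in U}|q(Y)-q(P)|\le\sqrt{\ln(2k)/(2w)}\le\gamma$. The triangle inequality finishes the proof. □

### 2.3 Completeness Analysis

We now remove the distribution on $(P,z)$ and deal with aborts.

**Proposition 9 (Completeness).** *Fix an admissible triple and an integer $n_0$. Suppose that, for every analyst with $\ell$ bits of side information and every finitely supported distribution of $(P,z)$, some summary $Z$ of $n_0$ samples satisfies*
$$I(y;U\mid Z)\le\alpha^2T/512 \tag{2}$$
*under the Bayes guesser. Then every such analyst has an $(\alpha,\beta)$-accurate mechanism with $\lceil\log_2(2/\beta)\rceil(n_0+|B|)$ samples.*

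*Proof.* Fix the family of analysts. There are finitely many deterministic guessers on $n_0$ samples, and a Bayes guesser is a mixture of them.

Take any finite set of pairs $(P,z)$. By Lemma 7 and von Neumann's minimax theorem, some mixture aborts with probability at most $1/2$ on each pair in the set. Each pair imposes a closed condition on the compact set of mixtures. So one mixture works for all pairs at once.

Run Figure 1 with this guesser. If it aborts, consider for each $z$ the analyst that repeats the pending query, continues as $\mathcal A_z$ would, and pads to $k$ queries. This is again a family indexed by $\{0,1\}^\ell$, and the mechanism knows it. Start a new run for this family with unused samples. Allow $\lceil\log_2(2/\beta)\rceil$ runs, and answer $0$ if they are exhausted.

For every $(P,z)$, all runs abort with probability at most $\beta/2$. By Proposition 6, some run gives a wrong answer with probability at most $(4/\beta)\eta\le\beta/2$. □

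Let $X_1,X_2,\dots$ be the guesser's samples, and write $X_{\le j}=(X_1,\dots,X_j)$.

**Lemma 10 (Pinning).** *Let $R,F\ge1$ be integers.*

*(a) For some $0\le j<R$, we have $I(y;z\mid X_{\le j})+I(y;Y\mid X_{\le j},z)\le(\ell+wd)/R$.*

*(b) For some $0\le j<R$, we have $I(X_{j+1},\dots,X_{j+F};z\mid X_{\le j})\le F\ell/R$.*

*Proof.* The sequences $a_j=H(z\mid X_{\le j})\le\ell$ and $h_j=H(y\mid X_{\le j},z)\le d$ are nonnegative and nonincreasing. By exchangeability, the quantity in (a) is $(a_j-a_{j+1})+(h_j-h_{j+w})$. The quantity in (b) is $a_j-a_{j+F}$. Summed over $j<R$, these telescope to at most $\ell+wd$ and $F\ell$. □

*Proof of Theorem 2, part 1.* For a large constant $c_1$, set
$$\Lambda=c_1\ln\frac{dk}{\alpha\beta},\qquad\gamma=\frac{\alpha^2\lambda}{9\cdot1024},\qquad R=\lceil(\ell+d)^{1/3}\rceil,\qquad T=\left\lceil\frac{1024(\ell+wd)}{\alpha^2R}\right\rceil.$$
Since $\ell\le d^2$, both $T$ and $1/\gamma$ are at most $(d\Lambda/\alpha)^{O(1)}$, with an exponent independent of $c_1$. So the triple is admissible when $c_1$ is large enough.

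Take $Z=X_{\le j}$, with $j$ from Lemma 10(a). The chain rule gives
$$I(y;U\mid Z)\le I(y;z\mid Z)+I(y;Y\mid Z,z)+I(y;U\mid Y,Z,z).$$
The first two terms sum to at most $\alpha^2T/1024$. By data processing, the third is at most $I(P;U\mid Y,Z,z)$, which is at most $\alpha^2T/1024$ by Lemma 8. So (2) holds with $n_0=R$.

Finally, $\sqrt T\le(\ell+d)^{1/3}\,\mathrm{poly}(\Lambda/\alpha)$. The result follows from (1) and Proposition 9. □

In Elder's Bayesian model, the mechanism knows a prior on $P$ instead of the analyst. The same bound holds there.

**Corollary 11.** *Let $1\le m\le d$. For every prior on $P$, one mechanism with $(md)^{1/3}\,\mathrm{poly}(\log(dk/\beta),1/\alpha)$ samples has the following property. Against every analyst with $m$ reference samples, all its answers are within $\alpha$ with probability at least $1-\beta$, where the probability includes the draw of $P$.*

*Proof.* There are finitely many deterministic mechanisms with answers in $\Gamma$. A finite mixture of analysts with $m$ reference samples is again such an analyst, so Theorem 2 applies to it. Now use minimax and compactness as in Proposition 9. □

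## 3 Less Side Information than One Record

When $\ell<d$, the term $wd/R$ in Lemma 10 dominates. It counts all the information shared by two fresh blocks. By Lemma 8, only information that one block nearly determines can cause alarms. In this section we build a summary that leaves almost none of that kind, and we prove part 2 of Theorem 2.

Let $L\ge2$ and $S\ge1$ be integers, chosen later. For $s=0,\dots,S+1$, put
$$w_s=wL^s,\qquad C_s=(16L)^{S+1-s}.$$
We will ensure that
$$2^L\ge C_0^2\,w_{S+1}\,d. \tag{3}$$

**Definition 12 (Surplus).** *Given a summary $Z$, an* observation *is a finite-valued random variable $W$ drawn from a distribution depending only on $(P,Z)$. With $Y$ a fresh block of $w_s$ samples, define*
$$\Psi_s(W\mid Z)=I(P;W\mid Z)-C_s\,I(P;W\mid Y,Z),\qquad V_s(Z)=\sup_W\Psi_s(W\mid Z).$$

Equivalently, $\Psi_s(W\mid Z)=I(Y;W\mid Z)-(C_s-1)\,I(P;W\mid Y,Z)$. Hence $0\le V_s(Z)\le w_sd$. By the chain rule,
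$$\Psi_s\big((W,W')\mid Z\big)=\Psi_s(W\mid Z)+\Psi_s(W'\mid Z,W). \tag{4}$$

### 3.1 Imitating an Observation

The guesser cannot draw $W$, because it does not know $P$. It can instead draw $W$ from its conditional distribution given some samples. The next lemma shows that if one block nearly determines $W$, then a few *fresh* blocks nearly determine this imitation. The proof is in Appendix A.

**Lemma 13.** *Let $Y_1,\dots,Y_{b+L}$ be fresh blocks of $v$ samples each, and let $W$ be an observation (with $Z$ constant). Put*
$$I_0=I(Y_{\le b};W),\qquad J=I(Y_{\le b};W\mid Y_1).$$
*Draw $\widetilde W$, using new randomness, from the conditional distribution of $W$ given $Y_{\le b}$. Then*
$$I(P;\widetilde W)\ge I_0-J-I_0/b$$
*and*
$$I(P;\widetilde W\mid Y_{b+1},\dots,Y_{b+L})\le2L\,(J+LI_0/b)+2^{-L}(b+L)\,vd.$$

**Corollary 14.** *Let $0\le s\le S$ and $b=C_sL$. Let $Y_1,\dots,Y_b$ be fresh blocks of $w_s$ samples; together they contain at most $C_0Lw$ samples. For every observation $W$ there is a randomized function $\widetilde W$ of $(Z,Y_{\le b})$ such that*
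$$\Psi_{s+1}(\widetilde W\mid Z)\ \ge\ \tfrac34\Big[I(Y_1;W\mid Z)-(C_s-1)\,I(Y_{\le b};W\mid Y_1,Z)\Big]-1\ \ge\ \tfrac34\,\Psi_s(W\mid Z)-1 .$$

*Proof.* Condition on a value of $Z$ and apply Lemma 13. Note that $L$ blocks of size $w_s$ form one block of size $w_{s+1}$, and that $C_{s+1}=C_s/(16L)$. So the surplus of $\widetilde W$ at level $s+1$ is at least
$$I_0-J-\frac{I_0}b-\frac{C_s}8\Big(J+\frac{I_0}{C_s}\Big)-2^{-L}C_s^2w_sd\ \ge\ \tfrac34(I_0-C_sJ)-1,$$
using (3) and $b\ge C_s\ge32$.

Substitute $I_0-J=I(Y_1;W)$ and average over $Z$ to get the first inequality. The second is data processing. □

### 3.2 Exhausting the Surplus

Adding an imitation to the summary may create new surplus at level $s$. However, each addition uses up surplus at level $s+1$, and this limits how much can be created. Put $r=4\lceil2^{L/S}\rceil$.

**Proposition 15.** *Every summary can be extended, using at most $SrC_0Lw$ further samples, to a summary $Z$ with $V_1(Z)\le5$.*

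*Proof.* We treat the levels $s=S,S-1,\dots,1$ in turn. Let $Z^0$ be the summary at the start of level $s$.

Given $Z^i$, choose an observation $W_i$ with $\Psi_s(W_i\mid Z^i)\ge\frac23V_s(Z^i)$. Apply Corollary 14 with unused samples, and set $Z^{i+1}=(Z^i,\widetilde W_i)$. By (4),
$$\sum_{i<r}\Big(\tfrac12V_s(Z^i)-1\Big)\le\sum_{i<r}\Psi_{s+1}(\widetilde W_i\mid Z^i)\le V_{s+1}(Z^0).$$
So some $i<r$ has $V_s(Z^i)\le(2/r)V_{s+1}(Z^0)+2$. This index depends only on the distributions involved. We stop at it and pass $Z^i$ to the next level.

Initially $V_{S+1}\le w_{S+1}d\le2^L$. Since $(2/r)^S\le2^{-L}$ and $2/r\le1/2$, we finish with $V_1\le1+4$. □

### 3.3 Accounting for the Side Information

Corollary 14 charges an observation only for its information about a small pool of samples, not for all its information about $P$. This is what lets us charge $z$ far less than its length.

*Proof of Theorem 2, part 2.* Take $\Lambda=c_1\ln(dk/(\alpha\beta))$ and $D=d\Lambda/\alpha$. For a large constant $c_2$, set
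$$L=\lceil c_2\ln D\rceil,\qquad S=\left\lceil\sqrt{\ln D/\ln\ln D}\,\right\rceil,\qquad\gamma=\frac{\alpha^2\lambda}{9\cdot1024\,C_0}.$$
Then $C_0=\varphi(D)^{O(\ln c_2)}$ and $w=O(D^6C_0^2)$. The right side of (3) is therefore $D^{O(\ln c_2)}$, while the left side is at least $D^{c_2\ln2}$. So (3) holds for a large absolute constant $c_2$, which we now fix. With this choice, $C_0$ and $r$ are $\varphi(D)^{O(1)}$. Set
$$F=(Sr+1)C_0Lw,\qquad R=\lceil\ell^{1/3}\rceil,\qquad T=\left\lceil\frac{1024}{\alpha^2}\Big(8+\frac{C_0F\ell}R\Big)\right\rceil.$$
Both $T$ and $1/\gamma$ are $D^{O(1)}$, so the triple is admissible for large $c_1$.

*The summary.* Take $j$ from Lemma 10(b). Extend $X_{\le j}$ to $Z$ by Proposition 15, using the samples that follow $X_j$. Let $Y_{\le b}$ consist of $b=C_0L$ fresh blocks of $w$ samples. These blocks and the samples used in the extension number at most $F$ in total. By the chain rule and data processing,
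$$I(Y_{\le b};z\mid Z)\le I(Y_{\le b},Z;z\mid X_{\le j})\le F\ell/R. \tag{5}$$

*The information bound.* Run the Bayes guesser with summary $Z$. Given $(P,Z)$, the pair $W=(z,U)$ is independent of all fresh samples, so it is an observation. Apply Corollary 14 with $s=0$. Since $\Psi_1(\widetilde W\mid Z)\le V_1(Z)\le5$, we obtain
$$I(Y_1;z,U\mid Z)\le8+C_0\,I(Y_{\le b};z,U\mid Y_1,Z).$$
By the chain rule and data processing,
$$I(Y_{\le b};z,U\mid Y_1,Z)\le I(Y_{\le b};z\mid Z)+I(P;U\mid Y_1,Z,z).$$
Combining these with (5) and Lemma 8 gives
$$I(y;U\mid Z)\le I(Y_1;z,U\mid Z)\le8+\frac{C_0F\ell}R+\frac{9C_0T\gamma}{\lambda}\le\frac{\alpha^2T}{512}.$$
So (2) holds with $n_0=R+F$.

*The sample size.* Proposition 9 now gives a mechanism with $\ell^{1/3}\varphi(D)^{O(1)}\,\mathrm{poly}(\Lambda/\alpha)$ samples. If $\Lambda/\alpha\le d$, then $\varphi(D)=\varphi(d)^{O(1)}$. Otherwise $\varphi(D)\le D\le(\Lambda/\alpha)^2$. In both cases the bound has the stated form. □

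## 4 False Discovery with a Single Reference Sample

We now prove Theorem 3. The attack of [SU15] needs a secret key shared with each member of the population. We give a key to every *pair* of members. Any one record then shares a key with everybody, and a mechanism that lacks this record knows few of those keys. With more reference samples we use smaller groups, which shortens the records.

**The Population.** Put
$$k_0=(1400n)^2,\qquad G=\max\{1,\min\{\lfloor m/6\rfloor,n\}\},\qquad N=G\lceil1000n/G\rceil.$$
Split $N$ users into $G$ equal groups. For each unordered pair $\{u,v\}$ within a group, including $u=v$, draw an independent uniform key $K_{uv}\in\{0,1\}^{k_0}$. The record of $u$ consists of $u$ and all its keys, and $P$ is uniform on these $N$ records.

A record has $O(n^2+n^3/m)$ bits. For small enough $c$, this is at most $d$, and $k_0\le k$. We pad the records and the list of queries as needed.

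> The *leader* of a group is its first user to appear among the reference samples, if there is one. Write $v(u)$ for the leader of $u$'s group. Users with a leader start *active*, with score $0$.
>
> For $t=1,\dots,k_0$:
>
> 1. Draw $p$ uniformly from $[0,1]$. Draw independent bits $c_u\sim\mathrm{Bernoulli}(p)$ for all users.
> 2. For each active $u$, set $e_u=c_u\oplus K_{u\,v(u)}[t]$.
> 3. Ask the following query $q_t$. On a record naming an active user $u$, it returns $e_u$ XOR bit $t$ of the key that this record lists for $v(u)$. On all other records it returns $0$.
> 4. Let $a_t$ be the answer, clipped to $[0,1]$. Add $(a_t-p)(c_u-p)$ to the score of each active $u$. Deactivate every user whose score has reached $\tau=10\sqrt{k_0}$.

*Figure 2: The attack.*

The analyst uses only the leaders' names and at most $N$ keys, which is $O(n^3)$ bits. Note that $q_t(P)=\frac1N\sum_{u\text{ active}}c_u$.

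Call $u$ *exposed* if $u$ or $v(u)$ appears in the mechanism's sample. The leaders are independent of the sampled names, so each user is exposed with probability at most $2n/N$.

Let $\mathcal F_t$ be generated by the names in both samples, the mechanism's coins, all keys of users in the mechanism's sample, the first $t-1$ bits of all keys, and the analyst's draws before round $t$. It determines everything that happens before round $t$.

**Lemma 16.** *Condition on $\mathcal F_t$ and on the round-$t$ bits $e_u$ of the active unexposed users. Then $(p,c)$ still has the distribution of Step 1, and $a_t$ is a function of the bits $c_u$ of the active exposed users.*

*Proof.* For active unexposed $u$, the pads $K_{u\,v(u)}[t]$ come from distinct keys, none of which belongs to a user in the mechanism's sample. They are therefore uniform and independent of $(\mathcal F_t,p,c)$, and so are the corresponding $e_u$. The pads of the active exposed users are determined by $\mathcal F_t$. So the query, and hence the answer, depends only on those users' bits $c_u$. □

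### 4.1 Soundness Analysis

**Lemma 17.** *The expected fraction of users who are inactive at the end is at most $1/100$.*

*Proof.* A given group has no leader with probability $(1-1/G)^m\le e^{-6}$. A given user is exposed with probability at most $2/1000$.

Condition on the names in both samples, and let $u$ be unexposed. By Lemma 16, the bit $c_u$ is independent of $a_t$ given $\mathcal F_t$ and $p$. So the increments of $u$'s score are martingale differences with second moment at most $1/4$. The score stops changing when $u$ is deactivated. By Chebyshev's inequality, this happens with probability at most $k_0/(4\tau^2)=1/400$.

The three probabilities sum to less than $1/100$. □

### 4.2 Completeness Analysis

We use the correlation lemma of [DSS+15], in the form given by [BSU17].

**Lemma 18.** *Let $p$ be uniform on $[0,1]$, and let $c_1,\dots,c_j$ be independent $\mathrm{Bernoulli}(p)$ bits, where $j\ge0$. For every $f:\{0,1\}^j\to[0,1]$,*
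$$\mathbb E\Big[(f(c)-p)\sum_i(c_i-p)+(f(c)-p)^2\Big]\ge\frac1{12}.$$

*Proof.* Let $h(p)=\mathbb E[f(c)\mid p]$. Differentiating the Bernoulli probabilities shows that the first term has conditional mean $p(1-p)h'(p)$. Integrating by parts, its mean is
$$\mathbb E[h(p)(2p-1)]=\tfrac16+\mathbb E[(h(p)-p)(2p-1)]\ge\tfrac16-\mathbb E[(h(p)-p)^2]-\mathbb E[(p-\tfrac12)^2].$$
The last expectation is $1/12$. By Jensen's inequality, $\mathbb E[(h(p)-p)^2]\le\mathbb E[(f(c)-p)^2]$. □

*Proof of Theorem 3.* Suppose all answers are within $1/10$ with probability at least $99/100$. Then $\mathbb E[(a_t-q_t(P))^2]\le0.02$ in every round.

Let $\bar c$ be the average of all $N$ bits $c_u$ in round $t$. Then $\mathbb E[(\bar c-p)^2]=1/(6N)$. The difference $|q_t(P)-\bar c|$ is at most the fraction of inactive users, so its second moment is at most $0.01$ by Lemma 17. The triangle inequality in $L^2$ gives
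$$\mathbb E[(a_t-p)^2]\le\big(\sqrt{0.02}+\sqrt{0.01}+\sqrt{1/6000}\big)^2<0.065.$$

By Lemmas 16 and 18, the total score of the exposed users grows in expectation by at least $1/12-0.065>1/60$ per round. On the other hand, no score exceeds $\tau+1$, and the expected number of exposed users is at most $2n$. Therefore
$$k_0/60\le2n(\tau+1)\le22n\sqrt{k_0}.$$
This gives $\sqrt{k_0}\le1320n$, contradicting the choice of $k_0$. □

## A Proof of Lemma 13

If $I_0=0$, then $\widetilde W$ is independent of everything and both claims are immediate. So assume $I_0>0$.

### A.1 The First Inequality

The pair $(Y_{\le b},\widetilde W)$ has the same law as $(Y_{\le b},W)$. Hence $I(Y_1;\widetilde W)=I_0-J$.

The blocks are independent given $P$, and they play symmetric roles. So
$$b\cdot I(Y_1;\widetilde W\mid P)\le I(Y_{\le b};\widetilde W\mid P)\le I(P,Y_{\le b};\widetilde W)=I_0.$$
It follows that $I(P;\widetilde W)\ge I(Y_1;\widetilde W)-I(Y_1;\widetilde W\mid P)\ge I_0-J-I_0/b$.

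### A.2 The Second Inequality

We consider imitations drawn from all subsets of $b$ blocks at once. We show that revealing one more block halves the information they can jointly carry, apart from a small charge per imitation.

Write $\mathbf Y=(Y_1,\dots,Y_{b+L})$. For a set $E$ of $b$ indices, let $W_E$ be an imitation of $W$ drawn using the blocks $(Y_i)_{i\in E}$. The order of these blocks does not matter. For a finite list $\mathcal E$ of such sets, with repetitions allowed, let $W_{\mathcal E}$ consist of one imitation for each entry, drawn independently given $\mathbf Y$.

Suppose $A$ consists of some blocks and some imitations other than those in $W_{\mathcal E}$. Then
$$I(\mathbf Y;W_{\mathcal E}\mid A)=H(W_{\mathcal E}\mid A)-H(W_{\mathcal E}\mid\mathbf Y),$$
which cannot increase when $A$ grows. We call this property *monotonicity*. It implies
$$I(\mathbf Y;W_E\mid A)\le I_0,\qquad\text{and}\qquad I(\mathbf Y;W_E\mid A)\le J\ \text{ if $A$ contains some $Y_i$ with $i\in E$.} \tag{6}$$

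Put $\theta=J+LI_0/b>0$. For $0\le t\le L$, define
$$f_t(\mathcal E)=I(\mathbf Y;W_{\mathcal E}\mid Y_{\le t}),\qquad\Phi_t=\sup_{\mathcal E}\big[f_t(\mathcal E)-2t\theta|\mathcal E|\big].$$
Note that $\Phi_0\le H(\mathbf Y)\le(b+L)vd$.

**Claim.** *$\Phi_{t+1}\le\Phi_t/2$ for $0\le t<L$.*

*Proof.* Let $\kappa=2(t+1)\theta$, and let $\mathcal E^*$ maximize $f_t(\mathcal E)-\kappa|\mathcal E|$. A maximizer exists because $f_t$ is bounded and $\kappa>0$. Comparing with the empty list gives
$$\kappa|\mathcal E^*|\le f_t(\mathcal E^*)\le\Phi_t+2t\theta|\mathcal E^*|,$$
so $\theta|\mathcal E^*|\le\Phi_t/2$.

Each set omits $L$ indices, and more than $b$ indices exceed $t$. So some index above $t$ is omitted by at most $L|\mathcal E^*|/b$ entries of $\mathcal E^*$. Permuting the indices above $t$ preserves $f_t$, so we may assume this index is $t+1$. The chain rule and (6) then give
$$f_{t+1}(\mathcal E^*)\le J|\mathcal E^*|+I_0L|\mathcal E^*|/b=\theta|\mathcal E^*|\le\Phi_t/2.$$

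Now take any list $\mathcal E$, and let $\mathcal E^*\mathcal E$ denote the concatenation. By the maximality of $\mathcal E^*$,
$$I(\mathbf Y;W_{\mathcal E}\mid W_{\mathcal E^*},Y_{\le t})=f_t(\mathcal E^*\mathcal E)-f_t(\mathcal E^*)\le\kappa|\mathcal E|.$$
By monotonicity, the same bound holds when we also condition on $Y_{t+1}$. Therefore
$$f_{t+1}(\mathcal E)\le f_{t+1}(\mathcal E^*\mathcal E)\le f_{t+1}(\mathcal E^*)+\kappa|\mathcal E|\le\Phi_t/2+\kappa|\mathcal E|,$$
which proves the claim. □

Apply the claim $L$ times, and take the list whose only entry is $E=\{L+1,\dots,L+b\}$. This gives
$$I(\mathbf Y;W_E\mid Y_{\le L})\le2L\theta+2^{-L}(b+L)vd.$$
Since $W_E$ depends on $P$ only through $\mathbf Y$, the same bound holds for $I(P;W_E\mid Y_{\le L})$. Relabeling the blocks gives the second inequality of Lemma 13. □
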